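\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\qedsymbol}{\ensuremath{\blacksquare}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CLR}{\mathrm{CLR}}
\newcommand{\CC}{\mathrm{CCLR}}
\newcommand{\Wald}{\mathrm{Wald}}

\begin{document}

\title{Uniformly Similar Conditional Inference Under Interactive Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On a general constrained parameter space, the conditional likelihood ratio (CLR) test for a subvector is known to control size once a positive constant is added to its critical value. That test is conservative. Under the same assumptions, I construct a nonrandomized test that rejects whenever it does and whose null rejection probability converges uniformly to the nominal level. If the parameter space is semialgebraic, or more generally o-minimal, the constant can be set to zero in both tests, and I bound the error in size. Convexity is not enough for this: with a sample mean and a convex parameter space, the unadjusted 5\% CLR test of three restrictions can have a null rejection rate of almost 44\%, which is the exact worst case. For a scalar parameter of interest and a convex parameter space with a full-dimensional null, the new test is asymptotically admissible. I also characterize when the CLR test itself is similar under polyhedral constraints and, for a scalar parameter, when it is admissible.
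\end{abstract}

\section{Introduction}

Constraints on a parameter carry information that a test should use, but they also make the constrained estimator non-normal near the boundary. Ketz (2018) separates these two effects. One Newton step produces an asymptotically normal quasi-unconstrained estimator, and the constraints re-enter through a conditional likelihood ratio (CLR) test in the spirit of Moreira (2003). His parameter space is a product of intervals. Fry (2026, Proposition 3.2) allows any compact parameter space and proves that the CLR test controls size uniformly if a fixed $\epsilon>0$ is added to its critical value. His result is an inequality for the size, and it does not cover $\epsilon=0$. He shows by example that the test can be non-similar and inadmissible even when $\epsilon=0$, and asks which parameter spaces make it similar and admissible.

I strengthen this result by introducing a \emph{completed} CLR test, which uses the Wald statistic to spend the rejection probability that the CLR test leaves unused. For every compact parameter space and every $\epsilon>0$, it rejects in every sample in which Fry's test rejects, and it is uniformly asymptotically similar. If the constraints are described by finitely many polynomial inequalities, the same holds with $\epsilon=0$. This gives a similar test with no tuning parameter, and shows that the unadjusted CLR test is uniformly valid in both of Fry's applications. Some condition of this kind is needed. I construct convex parameter spaces on which the unadjusted test over-rejects, and I find its exact worst-case size. Finally, I answer the question on similarity and admissibility for a scalar parameter of interest and polyhedral constraints with a full-dimensional null.

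The case $\epsilon=0$ cannot be handled by passing to the limit in the local parameter space. Where the limiting statistic has an atom, the decision depends on features of the constraints that vanish in the limit. I work instead with the ranking that the statistic induces on pairs of outcomes. The main step shows that an error in the covariance matrix changes this ranking no more than a comparably small displacement of the two outcomes does, whatever the constraints are. For polynomial constraints, few pairs are sensitive to such a displacement.

The adjustment by $\epsilon$ comes from Andrews and Shi (2013) and, for conditional tests, Andrews and Mikusheva (2016). Other approaches to uniform inference near a boundary include Fan and Shi (2023), Cavaliere et al.\ (2025) and Li (2025). More recently, Lee, Bhattacharya and Subba Rao (2026) derive limit laws of quasi-likelihood ratio statistics under sign constraints, and Tuvaandorj (2026) obtains similar conditional bootstrap tests at regular points of the null model. Several ingredients below are borrowed. Breaking ties with a second statistic is familiar from exact inference for discrete data (Kim and Agresti, 1995). Drton (2009) uses semialgebraic geometry to obtain pointwise limits of likelihood ratio statistics. The volume bound in Lemma~\ref{L:tube} is standard in tame geometry (Yomdin and Comte, 2004). The admissibility argument in the Gaussian experiment adapts that of Matthes and Truax (1967), on which Ketz (2018) also relies.

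Section~\ref{s:model} states the assumptions. Section~\ref{s:size} defines the tests and gives the results on size, and Section~\ref{s:power} gives those on power. Section~\ref{s:disc} lists what remains open. All proofs are in Appendix A.

\section{Model and Estimator}\label{s:model}

The law of the data is indexed by $\gamma=(\theta,\omega)\in\Gamma$. Here $\theta=(\beta',\delta')'\in\Theta\subset\R^J$, with $\beta\in\R^K$ the parameter of interest and $\delta\in\R^L$ a nuisance parameter. The tests use an estimator $\tilde\theta$, which may lie outside $\Theta$, and a symmetric covariance estimator $\hat\Sigma$.

\begin{assumption}\label{A1}
$\Gamma$ is a compact metric space, and $\Theta$ is compact and nonempty.
\end{assumption}

\begin{assumption}\label{A2}
For each $\gamma^*\in\Gamma$ there is a positive definite matrix $\Sigma(\gamma^*)$ such that, along every sequence $\gamma_n\to\gamma^*$ in $\Gamma$,
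\[
\sqrt n(\tilde\theta-\theta_n)\Rightarrow N(0,\Sigma(\gamma^*))\quad\text{and}\quad\hat\Sigma\overset{p}{\to}\Sigma(\gamma^*).
\]
\end{assumption}

For the quasi-unconstrained estimator, these follow from Assumptions 1 and 2 of Fry (2026) by Theorem 1 of Ketz (2018). Assumption~\ref{A2} is also the conclusion of Fry's Proposition 4.1 for the orthogonalized estimator. The results below therefore cover his high-dimensional setting too.

To state error bounds, let $\rho_n$ be the supremum over $\gamma\in\Gamma$ of the Prokhorov distance between the law of $(\sqrt n(\tilde\theta-\theta),\hat\Sigma)$ under $\gamma$ and the law of $(G,\Sigma(\gamma))$, where $G\sim N(0,\Sigma(\gamma))$. The underlying metric is the sum of the Euclidean norm $|\cdot|$ and the operator norm $\|\cdot\|$.

The last assumption is used only when $\epsilon=0$.

\begin{assumption}\label{A3}
$\Theta$ is definable in an o-minimal structure on the real field.
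\end{assumption}

An o-minimal structure is a class of subsets of Euclidean spaces, called definable sets, with three properties. It contains the sets described by polynomial inequalities. It is closed under finite unions, complements, products and projections. Its only subsets of $\R$ are finite unions of points and intervals (van den Dries, 1998). The main example is the class of semialgebraic sets, which are the finite Boolean combinations of polynomial inequalities. Exponentials and logarithms may also be allowed (Wilkie, 1996). Thus Assumption~\ref{A3} covers sign and monotonicity restrictions, simplices, and semidefiniteness and rank restrictions. It requires no convexity, smoothness or constraint qualification.

\section{Asymptotic Size}\label{s:size}

Fix $\alpha\in(0,1)$ and consider $H_0:\beta=\beta_0$ for a feasible $\beta_0$. Let $CP_n(\gamma)$ be the probability under $\gamma$ that a test accepts the true value of $\beta$. As in Fry (2026), set
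\[
AsySz=\liminf_{n\to\infty}\inf_{\gamma\in\Gamma}CP_n(\gamma),\qquad
AsyMaxCP=\limsup_{n\to\infty}\sup_{\gamma\in\Gamma}CP_n(\gamma).
\]
A test is uniformly asymptotically similar if both equal $1-\alpha$.

Write $\hat B=\hat\Sigma_{\delta\beta}\hat\Sigma_{\beta\beta}^{-1}$. The conditioning statistic is $X_n=\tilde\delta-\hat B\tilde\beta$. For $b\in\R^K$, let $\tilde\theta(b)=(b',(X_n+\hat Bb)')'$ and $Q(b,\theta)=n(\tilde\theta(b)-\theta)'\hat\Sigma^{-1}(\tilde\theta(b)-\theta)$, and define
\[
\CLR(b)=\min_{\theta\in\Theta:\,\beta=\beta_0}Q(b,\theta)-\min_{\theta\in\Theta}Q(b,\theta),\qquad
\Wald(b)=n(b-\beta_0)'\hat\Sigma_{\beta\beta}^{-1}(b-\beta_0).
\]
Let $P^\dagger$ denote probability over a reference draw $\beta^\dagger\sim N(\beta_0,\hat\Sigma_{\beta\beta}/n)$ with the data held fixed, and let $cv=\inf\{c:P^\dagger(\CLR(\beta^\dagger)\le c)\ge1-\alpha\}$. For $\epsilon\ge0$, the test $\CLR_\epsilon$ rejects when $\CLR(\tilde\beta)>cv+\epsilon$. Fry's theorem states that $\CLR_\epsilon$ has $AsySz\ge1-\alpha$ when $\epsilon>0$.

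The completed test $\CC_\epsilon$ is defined as follows. For $\epsilon>0$, it keeps the critical value and enlarges the statistic. It rejects when
\[
\CLR(\tilde\beta)+\hat\kappa\,\Wald(\tilde\beta)>cv+\epsilon,
\]
where $\hat\kappa>0$ solves $P^\dagger(\CLR(\beta^\dagger)+\hat\kappa\,\Wald(\beta^\dagger)>cv+\epsilon)=\alpha$. Lemma~\ref{L:kappa} shows that there is exactly one solution. For $\epsilon=0$, the Wald statistic only breaks ties. The test rejects when $\hat p\le\alpha$, where
\[
\begin{split}
\hat p={}&P^\dagger\bigl(\CLR(\beta^\dagger)>\CLR(\tilde\beta)\bigr)\\
&+P^\dagger\bigl(\CLR(\beta^\dagger)=\CLR(\tilde\beta),\ \Wald(\beta^\dagger)\ge\Wald(\tilde\beta)\bigr).
\end{split}
\]
Both versions reuse the draws and projections needed for $cv$.

There is one exception, which I call the \emph{endpoint case}. If $K=1$ and $\beta_0$ is the smallest feasible value of $\beta$, then $\CC_\epsilon$ is defined to be the right-sided $t$-test based on $\tilde\beta$, and $\hat p$ is its $p$-value. If $\beta_0$ is instead the largest feasible value, the left-sided test is used. This exception matters only for admissibility. If $\hat\Sigma$ is not positive definite, all tests accept and $\hat p=1$.

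\begin{proposition}[Arbitrary Constraints]\label{P:eps}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold and $\epsilon>0$. Then $\CC_\epsilon$ rejects in every sample in which $\CLR_\epsilon$ rejects, and it satisfies $AsySz=AsyMaxCP=1-\alpha$.
\end{proposition}

This implies Fry's theorem and shows that its conservativeness can be removed without giving up any rejection. The next result removes the constant as well.

\begin{proposition}[No Adjustment]\label{P:zero}
Suppose Assumptions~\ref{A1}--\ref{A3} hold. Then $\CC_0$ rejects in every sample in which $\CLR_0$ rejects. Moreover, $\rho_n\to0$, and the $p$-value for the true $\beta$ satisfies
\[
\sup_{\gamma\in\Gamma}\int_0^1|P_\gamma(\hat p\le\alpha)-\alpha|\,d\alpha\le C\rho_n,\qquad
\sup_{\gamma\in\Gamma}\sup_{0<\alpha<1}|P_\gamma(\hat p\le\alpha)-\alpha|\le C\rho_n^{1/2}.
\]
The constant $C$ depends only on $\Theta$ and on upper and lower bounds for the eigenvalues of $\Sigma(\cdot)$. In particular, $\CC_0$ satisfies $AsySz=AsyMaxCP=1-\alpha$, and $\CLR_0$ satisfies $AsySz\ge1-\alpha$.
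\end{proposition}

\begin{remark}[Simulated $p$-values]
Suppose $N$ reference draws are used and $k=(N+1)\alpha$ is an integer. Reject when fewer than $k$ draws fall in the event that defines $\hat p$. Given the data, this has probability $f(\hat p)$, where $f(p)=P(\mathrm{Bin}(N,p)<k)$. The function $f$ is $N$-Lipschitz and integrates to $\alpha$. By \eqref{e:couple} in Appendix A, the error in size is at most $CN\rho_n$.
\end{remark}

It is natural to expect that convexity could replace Assumption~\ref{A3}. It cannot, even when the covariance matrix is known. Let $z_{1-\alpha}$ be the $1-\alpha$ quantile of the standard normal distribution function $\Phi$.

\begin{proposition}[Worst-Case Size Without Adjustment]\label{P:counter}
Let $\alpha<1/2$ and $K\ge1$.
\begin{enumerate}
\item[(a)] Under Assumptions~\ref{A1} and~\ref{A2}, $\CLR_0$ has $AsySz\ge P(\chi^2_K\le z_{1-\alpha}^2)$.
\item[(b)] For each $\eta>0$ there is a model satisfying Assumptions~\ref{A1} and~\ref{A2} in which $\CLR_0$ has $AsySz\le P(\chi^2_K\le z_{1-\alpha}^2)+\eta$. In this model $\Theta$ is convex with nonempty interior, the observations are bounded and i.i.d.\ with mean $\theta$ and identity covariance, $\tilde\theta$ is the sample mean, and $\hat\Sigma=I_J$.
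\end{enumerate}
\end{proposition}

At $\alpha=0.05$, the worst-case null rejection probabilities for $K=1,2,3$ are $0.10$, $0.26$ and $0.44$, to two decimals. The model in (b) also satisfies Fry's assumptions, with the least squares criterion. No test that rejects whenever $\CLR_0$ does can therefore be valid under those assumptions alone. In this sense, neither $\epsilon>0$ in Proposition~\ref{P:eps} nor Assumption~\ref{A3} in Proposition~\ref{P:zero} can be dropped.

The set in (b) has an edge that oscillates around the null hyperplane with tiny amplitude. When the estimate projects onto this edge, the CLR test is nearly one-sided, in a direction set by the fine digits of $X_n$. Those digits can reveal $\tilde\beta$ even though $X_n$ and $\tilde\beta$ are asymptotically independent.

\section{Asymptotic Power}\label{s:power}

Local power is governed by the experiment in which one observes $Y\sim N(h,\Sigma)$, with $\Sigma$ known and $h\in S$, and tests $h_\beta=0$. Here $S$ is a closed set that contains $0$ and at least one alternative. The tests are computed as before, with $n=1$, $\tilde\theta=Y$, $\hat\Sigma=\Sigma$ and $\Theta=S$. A test is similar if its rejection probability is $\alpha$ throughout the null. A level-$\alpha$ test is admissible if no level-$\alpha$ test, randomized or not, is at least as powerful at every alternative and more powerful at one.

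\begin{proposition}[Similarity of the CLR Test]\label{P:similar}
In the Gaussian experiment, $\CC_\epsilon$ is similar for every $\epsilon\ge0$, and the following hold.
\begin{enumerate}
\item[(a)] If $\CLR_\epsilon$ is similar, it equals $\CC_\epsilon$ almost everywhere. Otherwise $\CC_\epsilon$ is strictly more powerful at every alternative. The second case always occurs when $\epsilon>0$.
\item[(b)] Let $S$ be a convex polyhedron and $\alpha\le1/2$. Then $\CLR_0$ fails to be similar if and only if there is an $\ell\in\R^J$ with $\operatorname{Cov}(\ell'Y,Y_\beta)=0$ such that $\ell'h$ attains a maximum over $S$ and every maximizer has $h_\beta=0$.
\end{enumerate}
\end{proposition}

For admissibility I need the null to be full-dimensional, in the following sense.

\begin{condition}\label{C:ball}
$K=1$, and there is an open ball centered at a null point such that either $S$ contains the ball, or $S$ lies in one of the half-spaces $\{\pm h_\beta\ge0\}$ and contains the part of the ball in that half-space.
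\end{condition}

\begin{proposition}[Admissibility]\label{P:adm}
Under Condition~\ref{C:ball}, $\CC_\epsilon$ is admissible in the Gaussian experiment for every $\epsilon\ge0$, $\alpha\in(0,1)$ and $\Sigma$. The test $\CLR_0$ is admissible if and only if it is similar.
\end{proposition}

Three examples show how the criterion works for $\alpha\le1/2$. In Fry's example, $S=\{|h_\beta|\le h_\delta\}$ and $\Sigma=I_2$. The function $-h_\delta$ is maximized only at the origin, so $\CLR_0$ is inadmissible. The CLR statistic is a nondecreasing function of $|Y_\beta|$ here, so $\CC_0$ is exactly the Wald test that he shows to dominate it.

Next, let $S=[0,\infty)^J$ and $K=1$. The criterion asks for $\ell_\delta\le0$ with $\ell_\beta=-\Sigma_{\beta\delta}\ell_\delta/\Sigma_{\beta\beta}<0$. Hence $\CLR_0$ is admissible exactly when every entry of $\Sigma_{\delta\beta}$ is nonnegative. A sign condition of the kind imposed by Ketz (2018) is therefore necessary.

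Finally, take Fry's monotone treatment model near zero effects, where $S=\{0\le h_{10}\le h_{11},\ 0\le h_{01}\le h_{11}\}$, and test additivity, $h_{11}-h_{10}-h_{01}=0$. With four arms of equal size and variance, $\Sigma$ is proportional to $I_3+\mathbf 1\mathbf 1'$, so $Y_{11}$ is uncorrelated with $Y_{11}-Y_{10}-Y_{01}$. Since $-h_{11}$ is maximized only at the origin, the CLR test of additivity is inadmissible. The completed test is admissible and strictly more powerful.

When $\epsilon=0$, the limit of the finite-sample tests need not be the test computed from the limiting constraint set, because curvature that vanishes in the limit can still break ties. Admissibility nevertheless survives.

\begin{proposition}[Asymptotic Admissibility]\label{P:asyadm}
Suppose Assumptions~\ref{A1} and~\ref{A2} hold, together with Assumption~\ref{A3} if $\epsilon=0$. Let $K=1$ and fix $\beta_0$. Suppose $\Theta$ is convex and contains a point with $\beta\ne\beta_0$, and $\{\delta:(\beta_0,\delta)\in\Theta\}$ has nonempty interior in $\R^L$. Let $\gamma_n\to\gamma^*$ satisfy the null. Then every subsequence has a further subsequence along which the following hold.
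\begin{enumerate}
\item[(a)] The sets $\sqrt n(\Theta-\theta_n)$ converge to a closed set $S$ in the Painlev\'e--Kuratowski sense.
\item[(b)] There is a similar and admissible test $\varphi$ in the experiment $(S,\Sigma(\gamma^*))$ such that the rejection probability of $\CC_\epsilon$ converges to $\E_h\varphi$ under every sequence $\bar\gamma_n\to\gamma^*$ with $\sqrt n(\bar\theta_n-\theta_n)\to h$.
\end{enumerate}
\end{proposition}

\section{Discussion}\label{s:disc}

For constraints given by finitely many polynomial inequalities, the CLR critical value needs no adjustment, and breaking ties makes the test asymptotically exact. Like the Wald test, the completed test can reject in samples where the CLR statistic is zero. Any test with exact conditional level must do so when that event has conditional probability above $1-\alpha$.

The size and dominance results hold for every $K$, but I prove admissibility only for $K=1$ and a full-dimensional null. With a lower-dimensional null, a similar test need not condition on all of $X_n$, and a different construction may do better. I also do not know whether the rate $\rho_n^{1/2}$ at a fixed level can be improved to $\rho_n$.

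\section*{References}
{\footnotesize
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Andrews, D. W. K., and X. Shi (2013). Inference based on conditional moment inequalities. \emph{Econometrica} 81.
\item Andrews, I., and A. Mikusheva (2016). Conditional inference with a functional nuisance parameter. \emph{Econometrica} 84.
\item Cavaliere, G., A. McCloskey, R. S. Pedersen, and A. Rahbek (2025). Uniform critical values for likelihood ratio tests in boundary problems. Preprint.
\item Drton, M. (2009). Likelihood ratio tests and singularities. \emph{Annals of Statistics} 37.
\item Fan, Y., and X. Shi (2023). Wald, QLR, and score tests when parameters are subject to linear inequality constraints. \emph{Journal of Econometrics} 235.
\item Fry, J. (2026). Uniformly valid inference under interactive and high-dimensional constraints. arXiv:2608.22002.
\item Ketz, P. (2018). Subvector inference when the true parameter vector may be near or at the boundary. \emph{Journal of Econometrics} 207.
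\item Kim, D., and A. Agresti (1995). Improved exact inference about conditional association in three-way contingency tables. \emph{Journal of the American Statistical Association} 90.
\item Lee, J., A. Bhattacharya, and S. Subba Rao (2026). Statistical inference for boundary constrained parameters. arXiv:2610.33321.
\item Li, J. (2025). The proximal bootstrap for constrained estimators. \emph{Journal of Statistical Planning and Inference} 236.
\item Matthes, T. K., and D. R. Truax (1967). Tests of composite hypotheses for the multivariate exponential family. \emph{Annals of Mathematical Statistics} 38.
\item Moreira, M. J. (2003). A conditional likelihood ratio test for structural models. \emph{Econometrica} 71.
\item Rockafellar, R. T., and R. J.-B. Wets (1998). \emph{Variational Analysis}. Springer.
\item Tuvaandorj, P. (2026). Bootstrap likelihood ratio tests: Quotient geometry and conditional inference. arXiv:2611.37598.
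\item van den Dries, L. (1998). \emph{Tame Topology and O-minimal Structures}. Cambridge University Press.
\item Wilkie, A. J. (1996). Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{Journal of the American Mathematical Society} 9.
\item Yomdin, Y., and G. Comte (2004). \emph{Tame Geometry with Application in Smooth Analysis}. Springer.
\end{list}}

\section*{Appendix A. Proofs of the Main Results}
\renewcommand{\theequation}{A.\arabic{equation}}

\noindent\textbf{Notation.} Throughout, $Z\sim N(0,I_K)$, and $C$ is a constant that may change from line to line. Assumption~\ref{A2} applies along subsequences, since missing terms can be set equal to $\gamma^*$. The lemmas are stated and proved at the end.

For a closed set $S\ni0$, a positive definite matrix $W$ and $u=(a,x)\in\R^K\times\R^L$, let
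\[
g_{S,W}(u)=\max_{h\in S}\,(2h'u-h'Wh),\qquad T_{S,W}(u)=g_{S,W}(u)-g_{S\cap\{h_\beta=0\},W}(u).
\]
Comparison with $h=0$ shows that every maximizer satisfies
\begin{equation}\label{e:max}
|h|\le2|u|/\lambda_{\min}(W).
\end{equation}
The subtracted term in $T_{S,W}$ does not depend on $a$. So $T_{S,W}$ is nonnegative and convex in $a$, whether or not $S$ is convex.

Write $V=W^{-1}$, $B=V_{\delta\beta}V_{\beta\beta}^{-1}$ and $\Lambda=V_{\delta\delta}-BV_{\beta\delta}$. Partitioned inversion shows that $Wy=(a(z,x,W),x)$, where
\begin{equation}\label{e:coord}
z=V_{\beta\beta}^{-1/2}y_\beta,\qquad x=\Lambda^{-1}(y_\delta-By_\beta),\qquad a(z,x,W)=V_{\beta\beta}^{-1/2}z-B'x.
\end{equation}
In these coordinates $T_{\R^J,W}(Wy)=|z|^2$. If $y\sim N(h,V)$ with $h_\beta=0$, then $z$ is standard normal and independent of $x$. Let $\nu_{W,x}$ be the law of $a(Z,x,W)$.

Given $(S,W,x)$, write $a_1\succeq a_0$ if the pair $(T_{S,W},T_{\R^J,W})$ is lexicographically at least as large at $(a_1,x)$ as at $(a_0,x)$. Define
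\[
p_{S,W}(a_0,x)=\nu_{W,x}\{a_1:a_1\succeq a_0\},\qquad
D_{S,W}(a_0,a_1,x)=g_{S,W}(a_1,x)-g_{S,W}(a_0,x).
\]
Whether $a_1\succeq a_0$ is determined by the signs of $D_{S,W}$ and $D_{\R^J,W}$. Let $\mathcal H_{S,W}\subset\R^{2K+L}$ be the union of the boundaries of the four sets $\{\pm D_{S,W}>0\}$ and $\{\pm D_{\R^J,W}>0\}$.

Now let $\theta_n\in\Theta$ satisfy the null, and put $S_n=\sqrt n(\Theta-\theta_n)$, $Y_n=\sqrt n(\tilde\theta-\theta_n)$ and $\hat W=\hat\Sigma^{-1}$. Expanding the quadratic forms gives
\[
\CLR(\tilde\beta)=T_{S_n,\hat W}(\hat WY_n),\qquad \Wald(\tilde\beta)=T_{\R^J,\hat W}(\hat WY_n).
\]
Replacing $\tilde\beta$ by $\beta^\dagger$ leaves $x$ fixed in \eqref{e:coord} and replaces $z$ by $Z$. Outside the endpoint case, therefore, $\hat p=p_{S_n,\hat W}(\hat WY_n)$.

\begin{proof}[\textbf{Proof of Proposition~\ref{P:eps}}]
Outside the endpoint case, the first claim holds because $\hat\kappa\,\Wald\ge0$. In the endpoint case, suppose by symmetry that $S_n\subset\{h_\beta\ge0\}$. The CLR statistic is then a continuous nondecreasing function of $z$, so $cv$ is its value at $z_{1-\alpha}$. Hence $\CLR_\epsilon$ rejects only if $z>z_{1-\alpha}$. This argument also applies when $\epsilon=0$.

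For similarity, it suffices to show that every subsequence of any sequence $\gamma_n$ has a further subsequence along which the true $\beta_n$ is rejected with probability tending to $\alpha$. We may assume that $\gamma_n\to\gamma^*$. If the endpoint case occurs infinitely often, Assumption~\ref{A2} gives the conclusion directly, so suppose it does not occur.

Let $F_n(z,x,W)=T_{S_n,W}(a(z,x,W),x)$. By \eqref{e:max}, these functions are bounded and Lipschitz, uniformly in $n$, on compact sets of arguments with $W$ positive definite. By the Arzel\`a--Ascoli theorem, a subsequence converges locally uniformly to a continuous function $F\ge0$ that is convex in $z$. With $c(\cdot)$ and $\kappa(\cdot)$ as in Lemma~\ref{L:kappa}, set
\[
\Psi_n(z,x,W)=F_n(z,x,W)+\kappa\bigl(F_n(\cdot,x,W)\bigr)|z|^2-c\bigl(F_n(\cdot,x,W)\bigr)-\epsilon,
\]
and define $\Psi$ from $F$ in the same way. The lemma shows that $\Psi_n(z_n,x_n,W_n)\to\Psi(z,x,W)$ whenever $(z_n,x_n,W_n)\to(z,x,W)$ with $W$ positive definite.

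The test rejects when $\Psi_n$ is positive at the sample values of its arguments. By Assumption~\ref{A2}, these converge in distribution to $(Z,X,W^*)$, where $W^*=\Sigma(\gamma^*)^{-1}$ and $X$ is independent of $Z$. By the extended continuous mapping theorem, the sample value of $\Psi_n$ converges in distribution to $\Psi(Z,X,W^*)$. Given $X$, this limit is positive with probability $\alpha$, by the definition of $\kappa$. It equals zero with probability zero, because $\Psi$ is strictly convex in $z$. The rejection probability therefore tends to $\alpha$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{P:zero}}]
The endpoint case of the first claim was proved above. Otherwise, $\CLR(\tilde\beta)>cv$ implies $\hat p\le P^\dagger(\CLR(\beta^\dagger)>cv)\le\alpha$.

Let $\mathcal L_n(\gamma)$ and $\mathcal L(\gamma)$ be the two laws in the definition of $\rho_n$. Suppose $\gamma^k\to\gamma^*$. Applying Assumption~\ref{A2} to constant sequences, choose $n_k\uparrow\infty$ such that $\mathcal L_{n_k}(\gamma^k)$ is within $1/k$ of $\mathcal L(\gamma^k)$. The same assumption gives $\mathcal L_{n_k}(\gamma^k)\to\mathcal L(\gamma^*)$. So $\mathcal L(\cdot)$ and $\Sigma(\cdot)$ are continuous. By compactness, the eigenvalues of $\Sigma(\cdot)$ are bounded away from zero and infinity. Also, the distance between $\mathcal L_n(\gamma_n)$ and $\mathcal L(\gamma_n)$ vanishes along every convergent subsequence of parameters, so $\rho_n\to0$.

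Fix $n$, $\gamma$ and $r>\rho_n$, and write $\Sigma=\Sigma(\gamma)$. By Strassen's coupling theorem, $(Y_n,\hat\Sigma)$ and $G\sim N(0,\Sigma)$ can be defined on one probability space so that
\[
P\bigl(|Y_n-G|+\|\hat\Sigma-\Sigma\|>r\bigr)\le r.
\]
Let $W=\Sigma^{-1}$ and $p^\circ=p_{S_n,W}(WG)$. Lemmas~\ref{L:unif} and~\ref{L:stab} give
\begin{equation}\label{e:couple}
p^\circ\sim\mathrm{Uniform}(0,1),\qquad \E|\hat p-p^\circ|\le Cr.
\end{equation}
In the endpoint case, let $p^\circ$ be the one-sided $p$-value computed from $(G,\Sigma)$. For small $r$, the two $t$-statistics differ by at most $Cr(1+|G|)$ outside an event of probability $r$, so \eqref{e:couple} holds again.

The integral in the proposition is at most $\E|\hat p-p^\circ|$. For any $t>0$, Markov's inequality gives $|P(\hat p\le\alpha)-\alpha|\le t+Cr/t$. Take $t=r^{1/2}$ and let $r\downarrow\rho_n$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{P:counter}}]
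Write $F(w)$ for the CLR statistic when the coordinate $z$ in \eqref{e:coord} is replaced by $w$, with $X_n$ and $\hat\Sigma$ fixed.

(a) The set $\{F\le cv\}$ is closed and convex and has standard normal probability at least $1-\alpha$. If the observed $z$ lies outside it, then it is contained in $\{w:v'w<v'z\}$ for some unit vector $v$. Hence $\Phi(|z|)\ge1-\alpha$. So $\CLR_0$ rejects only if $\Wald(\tilde\beta)\ge z_{1-\alpha}^2$. The Wald statistic tends in distribution to $\chi_K^2$ along every convergent subsequence of parameters, which proves (a).

(b) \emph{The parameter space.} Fix an integer $m\ge1$ and a number $R\ge1$ with
\begin{equation}\label{e:R}
1-\Phi(z_{1-\alpha}+1/R)+P(|Z|>R)<\alpha.
\end{equation}
All large $R$ satisfy \eqref{e:R}, since $P(|Z|>R)=o(1/R)$. Put $M=R(R+2)$.

Choose even integers $n_j\uparrow\infty$ such that the annuli $\{t\in\R^K:\frac12n_j^{-3/4}\le|t|\le2n_j^{-1/4}\}$ are disjoint and lie in the open unit ball. Let $\chi_j$ be a smooth function supported in the $j$th annulus and equal to one when $n_j^{-3/4}\le|t|\le n_j^{-1/4}$. Define $f:\R^K\to\R^K$ by
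\[
f(t)=\sum_jA_j\chi_j(t)\sin(\pi n_jt),
\]
with the sine applied to each coordinate. Take $A_j>0$ so small that $f$ and its first two derivatives have norm at most $|t|^4/M$ for $t\neq0$. Then $f$ is twice continuously differentiable on $\R^K$.

For every unit vector $v$, the Hessian of $|t|^4-Mv'f(t)$ is at least $(4|t|^2-|t|^4)I_K$ on the unit ball, and $f$ vanishes outside that ball. This function is therefore convex. Adding $Mv'\beta$ and taking the supremum over $v$ shows that $M|\beta-f(t)|+|t|^4$ is convex in $(\beta,t)$. Thus
\[
\Theta=\bigl\{(\beta,t,s)\in\R^K\times\R^K\times\R^m:\ M|\beta-f(t)|+|t|^4\le s_l\le1\text{ for }l=1,\dots,m\bigr\}
\]
is compact and convex, contains $0$, and has nonempty interior.

\emph{The data.} The observations are $\theta+O\zeta_i$, where the $\zeta_i$ are independent and uniform on $\{-1,1\}^J$ and $\omega=O$ ranges over the orthogonal matrices. Assumptions~\ref{A1} and~\ref{A2} hold with $\Sigma=I_J$.

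Take $n=n_j$ and $\theta=0$. Let $O$ map $(\zeta_\beta,\zeta_t,\zeta_s)$ to
\[
(\zeta_\beta\cos\vartheta-\zeta_t\sin\vartheta,\ \zeta_\beta\sin\vartheta+\zeta_t\cos\vartheta,\ \zeta_s),\qquad \vartheta=\arcsin(1/n).
\]
In the rest of this proof, write $Y_n=(z,x,y)$ for the three blocks of the scaled sample mean. Let $\mathcal E_n$ be the event that
\[
z_{1-\alpha}+1/R\le|z|\le R,\qquad 1/R\le|x|\le R,\qquad |y|\le R,\qquad \min_ly_l\le-1/R.
\]
All remainders below are uniform on $\mathcal E_n$ and over $|w|\le R$. The vector $\sqrt n(x\cos\vartheta-z\sin\vartheta)=\sum_i\zeta_{i,t}$ has even integer entries. Hence
\begin{equation}\label{e:lattice}
\sqrt n\,x\equiv z/\sqrt n+O(n^{-3/2})\pmod{2\mathbb Z^K}.
\end{equation}

\emph{The projection.} Let $(b,t,s)$ be the Euclidean projection of $(w,x,y)$ onto $\sqrt n\,\Theta$. Its norm is at most $2R$. For large $n$ the constraints $s_l\le\sqrt n$ are therefore slack, and by convexity they can be dropped. Put $f_n(t)=\sqrt nf(t/\sqrt n)$, $k_n(t)=n^{-3/2}|t|^4$ and $e=b-f_n(t)$. After minimizing over $s$, the pair $(e,t)$ minimizes
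\[
|w-f_n(t)-e|^2+|x-t|^2+\sum_{l=1}^m\bigl(M|e|+k_n(t)-y_l\bigr)_+^2 .
\]
For large $n$, replacing $e$ by zero raises the first term by at most $2(R+1)|e|$. It lowers a summand with $y_l\le-1/R$ by at least $2M|e|/R=2(R+2)|e|$, and it raises no other term. Hence $e=0$.

The derivatives of $f_n$ and $k_n$ are $O(n^{-3/2})$ on bounded sets, so the first-order condition for $t$ gives $t=x+O(n^{-3/2})$. In particular $\chi_j(t/\sqrt n)=1$ for large $j$, and \eqref{e:lattice} yields
\[
b=f_n(t)=\sqrt nA_j\sin(\pi\sqrt n\,t)=\pi A_j\bigl(z+O(n^{-1/2})\bigr).
\]

\emph{The decision.} Up to a constant, $F(w)$ is $|w|^2$ minus the squared distance from $(w,x,y)$ to the convex set $\sqrt n\,\Theta$. Its gradient is therefore $2b$. Integrating along the segment from $z$ to $w$ gives
\[
F(w)-F(z)=2\pi A_j\bigl(z'(w-z)+O(n^{-1/2})\bigr),\qquad |w|\le R.
\]
On $\mathcal E_n$, the reference probability of $\{F(Z)\ge F(z)\}$ is thus at most $1-\Phi(|z|)+P(|Z|>R)+o(1)$. By \eqref{e:R} this is below $\alpha$ for large $j$, which implies $F(z)>cv$. So $\CLR_0$ rejects the true null throughout $\mathcal E_n$.

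By the central limit theorem, $P(\mathcal E_n)$ converges, and its limit tends to $(1-2^{-m})P(\chi_K^2>z_{1-\alpha}^2)$ as $R\to\infty$. Choosing $m$ and $R$ large proves (b).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{P:similar}}]
The linear map $h\mapsto(b,d)=(\Sigma_{\beta\beta}^{-1/2}h_\beta,\Lambda^{-1/2}(h_\delta-Bh_\beta))$, with $B$ and $\Lambda$ computed from $\Sigma$, preserves the hypotheses and the tests. So assume $\Sigma=I_J$ and write $Y=(z,x)$. Under the null, $\CC_\epsilon$ rejects with probability $\alpha$ given $x$. This holds by construction when $\epsilon>0$ and in the endpoint case, and by Lemma~\ref{L:unif} otherwise.

(a) The rejection region of $\CLR_\epsilon$ is contained in that of $\CC_\epsilon$. The difference is either Lebesgue null or has positive probability under every $h$, which gives the two cases. If $\epsilon>0$, Lemma~\ref{L:kappa} shows that the conditional null rejection probability of $\CLR_\epsilon$ is always below $\alpha$.

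(b) Let $F_x(z)=T_{S,I_J}(z,x)$ and $I_x=\{z:F_x(z)=0\}$. I first show that $F_x(Z)$ can have an atom only at zero. A level set of a convex function can have positive measure only if it is the set of minimizers, and it then has an interior point $z$. If $(b,d)$ attains $g_{S,I_J}(z,x)$, then $2b$ is a subgradient of $F_x$ at $z$. So $b=0$, and $F_x(z)=0$. It follows that the conditional null rejection probability of $\CLR_0$ is
\[
\min\{\alpha,\ 1-P(Z\in I_x)\}.
\]
Thus similarity fails exactly when $P(Z\in I_x)>1-\alpha$ on a set of $x$ of positive measure.

Suppose this inequality holds at some $x$. The convex set $I_x$ has probability above $1/2$, so it lies in no half-space bounded by a hyperplane through the origin. It therefore contains a ball $\{|z|\le\eta\}$. For $z\in I_x$, the projection of $(z,x)$ onto $S$ is $(0,d_0)$, where $d_0$ is the projection of $x$ onto $\{d:(0,d)\in S\}$. With $v=x-d_0$, the projection inequality reads $z'b+v'(d-d_0)\le0$ for all $(b,d)\in S$. Hence $v'(d-d_0)\le-\eta|b|$ on $S$, and $\ell=(0,v)$ has the stated properties.

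Conversely, let $\ell$ have those properties. Zero covariance means that $\ell=(0,v)$. Let $\mathcal F\subset\{b=0\}$ be the face of maximizers and $\mathcal N$ its normal cone. Since $S$ is a polyhedron, $\mathcal N$ spans the orthogonal complement of the directions of $\mathcal F$ and has $\ell$ in its relative interior. Take $(0,d_0)$ in the relative interior of $\mathcal F$, and choose $R$ with $P(|Z|\le R)>1-\alpha$. The component of a vector $(z,e)$ parallel to $\mathcal F$ has norm at most $|e|$. So for small $\eta$ and large $\tau$,
\[
(0,d_0)+\tau\ell+(z,e)\in\mathcal F+\mathcal N\qquad\text{whenever }|z|\le R\text{ and }|e|<\eta.
\]
These points project into $\mathcal F$. Thus $P(Z\in I_x)>1-\alpha$ on an open set of $x$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{P:adm}}]
Again take $\Sigma=I_J$; the change of variables preserves Condition~\ref{C:ball}. In the half-space case, let $\varphi$ be the one-sided test. In the full-ball case, let $\varphi$ be \emph{any} test that, for almost every $x$ and up to a null set of $z$, accepts on an interval of standard normal probability $1-\alpha$ and rejects outside it. This includes $\CC_\epsilon$, by convexity of its statistic when $\epsilon>0$ and by Lemma~\ref{L:unif} when $\epsilon=0$. I show that $\varphi$ is admissible.

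Let $\psi$ have level $\alpha$ and be at least as powerful as $\varphi$. Put $\Delta=\psi-\varphi$ and $\mu(b,d)=\E_{(b,d)}\Delta$. Note that $\Delta\le0$ where $\varphi$ rejects and $\Delta\ge0$ where it accepts. Also, $\mu\le0$ on the null and $\mu\ge0$ on the alternative. By continuity, $\mu(0,d)=0$ on an open set of $d$. Completeness of the normal location family then gives
\begin{equation}\label{e:m0}
\E\Delta(Z,x)=0\quad\text{for almost every }x.
\end{equation}
Fix an alternative $(b,d)\in S$.

In the half-space case, say $b>0$. The function $\Delta(z,x)(e^{bz}-e^{bz_{1-\alpha}})$ is nonpositive. By \eqref{e:m0}, for almost every $x$,
\begin{equation}\label{e:tilt}
\E[e^{bZ}\Delta(Z,x)]\le0,\quad\text{with equality only if }\Delta(\cdot,x)=0\text{ almost everywhere.}
\end{equation}

In the full-ball case, $\mu$ has a local minimum in its first argument at every null point of the ball. Differentiating and using completeness again gives $\E[Z\Delta(Z,x)]=0$ for almost every $x$. If the acceptance interval is a half-line with endpoint $z_0$, then $(z-z_0)\Delta(z,x)$ has constant sign and mean zero, so $\Delta(\cdot,x)=0$ almost everywhere. If the interval is bounded, let $l(z)$ be the affine function that agrees with $e^{bz}$ at its endpoints. Then $e^{bz}-l(z)$ is negative inside the interval and positive outside it, and $\E[l(Z)\Delta(Z,x)]=0$. So \eqref{e:tilt} holds in this case too.

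Finally, $\mu(b,d)\ge0$ is the integral of the left side of \eqref{e:tilt} against a positive function of $x$. Hence $\Delta=0$ almost everywhere, and $\varphi$ is admissible. The claim about $\CLR_0$ follows from Proposition~\ref{P:similar}(a).
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{P:asyadm}}]
The sets $S_n$ all contain zero, so a subsequence converges to a closed set $S$ (Rockafellar and Wets, 1998, Theorem 4.18). Convexity gives $S_n\supset\Theta-\theta_n$, and hence $S\supset\Theta-\theta^*$. The convex hull of the null slice of $\Theta$ and a point off it contains a half-ball around any interior point of that slice. If $\beta_0$ is interior to the range of $\beta$, there are such points on both sides, and $S$ contains a full ball. Otherwise $S$ lies in a half-space and contains a half-ball. So $S$ satisfies Condition~\ref{C:ball}.

Under $\bar\gamma_n$ we have $Y_n\Rightarrow G\sim N(h,\Sigma(\gamma^*))$ and $\hat W\overset{p}{\to}W=\Sigma(\gamma^*)^{-1}$. In the endpoint case, take $\varphi$ to be the one-sided test. Otherwise, by the preceding proof, it suffices to find a limiting test whose acceptance sections are intervals of conditional null probability $1-\alpha$.

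For $\epsilon>0$, take $\varphi=\mathbf 1\{\Psi(z,x,W)>0\}$ along the subsequence constructed in the proof of Proposition~\ref{P:eps}. The convergence argument there applies for every $h$, because $\{\Psi(\cdot,\cdot,W)=0\}$ is Lebesgue null.

For $\epsilon=0$, let $H_n(\xi)$ be the indicator that $a_1\succeq a_0$ under $(S_n,W,x)$, where $\xi=(a_0,a_1,x)$. If $H_n(\xi+v)\ne H_n(\xi)$, then $\xi$ is within $|v|$ of $\mathcal H_{S_n,W}$. By Lemma~\ref{L:tube}, the integral of $|H_n(\xi+v)-H_n(\xi)|$ over any unit cube is at most $C|v|$. By the Kolmogorov--Riesz theorem, a subsequence of $H_n$ converges locally in $L^1$. Since $0\le H_n\le1$, the functions $p_n=p_{S_n,W}$ then converge in $L^1$ under the null Gaussian law. Along a further subsequence they converge almost everywhere to a function $p$.

For almost every $x$, Lemma~\ref{L:unif} shows that $p(\cdot,x)$ is uniform under $\nu_{W,x}$. So $\{p=\alpha\}$ is Lebesgue null, and $\mathbf 1\{p_n\le\alpha\}\to\varphi=\mathbf 1\{p\le\alpha\}$ almost everywhere. An almost everywhere limit of indicators of intervals is, up to a null set, the indicator of an interval. Hence $\varphi$ has the required sections.

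Finally, Strassen's theorem and Lemma~\ref{L:stab} give couplings under $\bar\gamma_n$ with $\E|\hat p-p_n(WG)|\to0$. Thus $\hat p\Rightarrow p(WG)$, and the rejection probability tends to $\E_h\varphi$.
\end{proof}

\begin{lemma}\label{L:kappa}
Let $F:\R^K\to[0,\infty)$ be convex, let $c(F)$ be the $1-\alpha$ quantile of $F(Z)$, and let $\epsilon>0$. Then $P(F(Z)\ge c(F)+\epsilon)<\alpha$, and there is a unique $\kappa(F)>0$ with
\[
P\bigl(F(Z)+\kappa(F)|Z|^2>c(F)+\epsilon\bigr)=\alpha.
\]
If such functions $F_n$ converge pointwise to $F$, then $c(F_n)\to c(F)$ and $\kappa(F_n)\to\kappa(F)$.
\end{lemma}

\begin{proof}
Write $c=c(F)$, so that $P(F(Z)>c)\le\alpha$. If $F$ reaches $c+\epsilon$, the open set $\{c<F<c+\epsilon\}$ is nonempty and has positive probability. If it does not, then $P(F(Z)\ge c+\epsilon)=0$. Either way the first claim holds.

For $\kappa>0$, let $\pi(\kappa)=P(F(Z)+\kappa|Z|^2>c+\epsilon)$. Strictly convex functions have null level sets, so $\pi$ is continuous. It is nondecreasing, and its limits at zero and infinity are $P(F(Z)\ge c+\epsilon)<\alpha$ and $1$. If $\pi(\kappa)<1$, the set $\{F(z)+\kappa|z|^2<c+\epsilon\}$ is nonempty, open and bounded, so it has a nonzero boundary point. For any larger $\kappa$, a neighborhood of that point lies in the event defining $\pi$. Thus $\pi$ is strictly increasing while it is below one, and $\kappa(F)$ exists and is unique.

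The support of $F(Z)$ is an interval, so its quantile function is continuous on $(0,1)$. Since $F_n(Z)\to F(Z)$, it follows that $c(F_n)\to c$. The corresponding functions $\pi_n$ then converge to $\pi$ at each $\kappa>0$. They are monotone and $\pi$ crosses $\alpha$ strictly, so their roots converge.
\end{proof}

\begin{lemma}\label{L:unif}
For every $(S,W,x)$, the function $p_{S,W}(\cdot,x)$ is uniformly distributed on $[0,1]$ under $\nu_{W,x}$, and the set $\{a:p_{S,W}(a,x)>\alpha\}$ is convex.
\end{lemma}

\begin{proof}
Let $a_0,\dots,a_k$ be independent draws from $\nu_{W,x}$. A tie in $\succeq$ requires equal Wald statistics, so it has probability zero. By exchangeability,
\[
\E\,p_{S,W}(a_0,x)^k=P(a_i\succeq a_0\text{ for all }i)=1/(k+1).
\]
These moments determine the uniform law.

Now let $a$ lie strictly between two points $a_1$ and $a_2$. By convexity, either $T_{S,W}(a,x)<\max_iT_{S,W}(a_i,x)$ or all three values are equal. In the second case, use the convexity of the Wald statistic. In both cases $a_i\succeq a$ for some $i$, so $p_{S,W}(a,x)\ge\min_ip_{S,W}(a_i,x)$.
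\end{proof}

\begin{lemma}\label{L:weight}
Let $S\ni0$ be closed. Let $W$ and $W_1$ be symmetric with eigenvalues in $[1/\lambda,\lambda]$, and suppose $\|W-W_1\|\le r$. Put $c=1+\lambda r$. For every $\xi=(a_0,a_1,x)$ there are points $\xi^\pm$ with $|\xi^\pm-\xi|\le Cr|\xi|$ and
\[
cD_{S,W}(\xi^-)\le D_{S,W_1}(\xi)\le cD_{S,W}(\xi^+).
\]
The constant $C$ depends only on $\lambda$.
\end{lemma}

\begin{proof}
The matrix $E=cW-W_1$ is positive semidefinite, and $\|E\|\le(\lambda^2+1)r$. Let $u_i=(a_i,x)$, let $h_1$ attain $g_{S,W_1}(u_1)$, and set $u_i^+=(u_i+Eh_1)/c$. For every $h$ and $i=0,1$,
\[
c\,(2h'u_i^+-h'Wh)=(2h'u_i-h'W_1h)-(h-h_1)'E(h-h_1)+h_1'Eh_1.
\]
Maximizing over $h\in S$ gives $c\,g_{S,W}(u_i^+)\le g_{S,W_1}(u_i)+h_1'Eh_1$. For $i=1$, taking $h=h_1$ shows that equality holds. Subtracting,
\[
c\,\bigl(g_{S,W}(u_1^+)-g_{S,W}(u_0^+)\bigr)\ge D_{S,W_1}(\xi).
\]
The points $u_0^+$ and $u_1^+$ share their last $L$ coordinates, so they define a triple $\xi^+$ that satisfies the upper bound. By \eqref{e:max}, $|h_1|\le2\lambda|\xi|$, and hence $|\xi^+-\xi|\le Cr|\xi|$. Exchanging the roles of $u_0$ and $u_1$ gives $\xi^-$.
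\end{proof}

\begin{lemma}\label{L:tube}
Under Assumption~\ref{A3}, there is a constant $C$ depending only on $\Theta$ with the following property. Let $S=s(\Theta-\theta)$ with $s>0$ and $\theta\in\Theta$, and let $W$ be positive definite. For every $r>0$, the points of any unit cube in $\R^{2K+L}$ that lie within distance $r$ of $\mathcal H_{S,W}$ have volume at most $Cr$.
\end{lemma}

\begin{proof}
I use three facts from van den Dries (1998, Chapters 1, 3 and 4). Sets described by first-order formulas in definable sets are definable. The boundary of a definable set is a finite union of cells of less than full dimension, and so is Lebesgue null. The number of connected components of the members of a definable family is bounded.

Put $q=2K+L$ and $\mathcal H=\mathcal H_{S,W}$. By the first two facts, the closed sets $\mathcal H$ are null and form a definable family indexed by $(s,\theta,W)$. By the third, their intersections with affine subspaces parallel to coordinate subspaces have at most $C_0$ components, where $C_0$ depends only on $\Theta$.

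We may assume $r\le1$. Choose a cubical grid of mesh $r$ with no vertex in $\mathcal H$, and consider the closed grid cubes within distance one of the unit cube. If such a cube meets $\mathcal H$, take a face of smallest dimension $j\ge1$ that meets $\mathcal H$; this may be the cube itself. The relative boundary of that face misses $\mathcal H$. Its relative interior therefore contains a whole component of the intersection of $\mathcal H$ with the affine span of the face.

There are at most $Cr^{j-q}$ such spans of dimension $j$. Each component lies in the relative interior of at most one face, and each face belongs to at most $2^q$ cubes. So at most $Cr^{1-q}$ of the cubes meet $\mathcal H$. Tripling their side lengths covers the set in question, with total volume at most $Cr$.
\end{proof}

\begin{lemma}\label{L:stab}
Suppose Assumption~\ref{A3} holds, and let $S$ be as in Lemma~\ref{L:tube}. Let $G\sim N(h,\Sigma)$, where $|h|\le\lambda$ and the eigenvalues of $\Sigma$ lie in $[2/\lambda,\lambda/2]$. Suppose that
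\[
P\bigl(|Y-G|+\|\hat\Sigma-\Sigma\|>r\bigr)\le r.
\]
Put $W=\Sigma^{-1}$ and $\hat W=\hat\Sigma^{-1}$, and read $p_{S,\hat W}$ as one if $\hat\Sigma$ is not positive definite. Then
\[
\E\bigl|p_{S,\hat W}(\hat WY)-p_{S,W}(WG)\bigr|\le Cr,
\]
where $C$ depends only on $\Theta$ and $\lambda$.
\end{lemma}

\begin{proof}
We may assume $r\le1/\lambda$. The exceptional event contributes at most $r$, so work on its complement. There the eigenvalues of $\hat W$ lie in $[1/\lambda,\lambda]$. Writing $U=WG=(a_0,x)$ and $\hat U=\hat WY=(\hat a_0,\hat x)$, we have
\[
\|\hat W-W\|\le Cr,\qquad|\hat U-U|\le Cr(1+|U|).
\]
By \eqref{e:coord}, the normal laws $\nu_{\hat W,\hat x}$ and $\nu_{W,x}$ have means within $Cr(1+|U|)$ of each other. Their covariance matrices are within $Cr$ of each other and have eigenvalues in $[1/\lambda,\lambda]$. By Pinsker's inequality, their total variation distance is at most $Cr(1+|U|)$.

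For a constant $C_1$, let $\mathcal B$ be the set of $\xi$ within distance $C_1r(1+|\xi|)$ of $\mathcal H_{S,W}$. This set is not random. Suppose $\xi=(a_0,a_1,x)\notin\mathcal B$. The ball of radius $C_1r(1+|\xi|)$ around $\xi$ is connected and misses $\mathcal H_{S,W}$. So each of $D_{S,W}$ and $D_{\R^J,W}$ is everywhere positive, everywhere negative or identically zero on that ball.

Apply Lemma~\ref{L:weight} at $\hat\xi=(\hat a_0,a_1,\hat x)$ with $W_1=\hat W$, once for $S$ and once for $\R^J$. If $C_1$ is large enough, depending only on $\lambda$, the resulting points $\hat\xi^\pm$ lie in the ball. It follows that $D_{S,\hat W}(\hat\xi)$ has the same sign as $D_{S,W}(\xi)$, with zero counted as a sign, and likewise for $\R^J$. Thus $a_1\succeq\hat a_0$ under $(S,\hat W,\hat x)$ if and only if $a_1\succeq a_0$ under $(S,W,x)$. Integrating over $a_1$ gives
\[
\bigl|p_{S,\hat W}(\hat U)-p_{S,W}(U)\bigr|\le\nu_{W,x}\{a_1:(a_0,a_1,x)\in\mathcal B\}+Cr(1+|U|).
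\]

The second term has expectation at most $Cr$. The first has expectation $P(\Xi\in\mathcal B)$, where $\Xi=(a_0,a_1,x)$ and $a_1\sim\nu_{W,x}$ given $U$. The vector $\Xi$ is Gaussian with density at most $C\exp(-|\xi|^2/C)$. By Lemma~\ref{L:tube}, the part of $\mathcal B$ in the unit cube centered at $k\in\mathbb Z^{2K+L}$ has volume at most $Cr(1+|k|)$. Therefore
\[
P(\Xi\in\mathcal B)\le Cr\sum_k(1+|k|)\exp(-|k|^2/C)\le Cr.\qedhere
\]
\end{proof}

\end{document}
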